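# IS THE MEAN VALUE THEOREM NEEDED TO CHARACTERIZE PSEUDOCONVEX FUNCTIONS ?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Penot's characterization of pseudoconvexity. For a lower semicontinuous, radially continuous function on a Banach space with a reliable subdifferential, pseudomonotonicity of the subdifferential implies pseudoconvexity. The converse holds when the subdifferential is contained in the dag subdifferential. The proof needs no mean value theorem: it rests on one penalized function and one application of Ekeland's principle. The same step gives the companion characterization of quasiconvexity. We show that completeness cannot be omitted. We also reprove the decomposition of a lower semicontinuous, positively homogeneous, quasiconvex function into two convex parts.

## 1 Introduction

Penot's survey [12] asks what generalized derivatives can do for generalized convex functions. It does not designate a main theorem, and it quotes most of its theorems without proof. We take as its main theorem the only one that receives a displayed proof, [12, Theorem 12], which links pseudoconvexity with pseudomonotonicity of an abstract subdifferential. Both halves of that proof refer to Penot and Quang [13], and through them to an approximate mean value theorem of the kind due to Zagrodny [16]. The related results of Aussel [1] and of Aussel, Corvellec and Lassonde [2], [3] have the same basis.

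These arguments need only one fact: if $f$ rises along a segment directed towards $w$, then at some nearby point $u$ there is a subgradient which is positive on $w-u$. The fact is known in substance. It is the three points lemma of [2], [3], and it is the main step in Lassonde's description of the solutions of Minty's inequality [9, Theorem 2.1]. The shortest route to it that we know is that of Jules and Lassonde [8, Theorem 2.1 and Lemma 3.1], for subdifferentials with an exact sum rule. They prove a one-dimensional mean value inequality, tilt $f$ by a linear form, and build a sequence of penalties with a sequence of Ekeland points. They then estimate the subgradients of the penalties by means of nearest points. Ivanov and Zlateva [7] treat the monotone case with barrier functions.

In section 2 we dispense with all these steps. Only a sign is wanted, so no slope has to be estimated. We fix a single convex penalty which is smaller at $w$ than at the Ekeland point, and the subgradient inequality for that penalty gives the sign. Penalizing by the distance to a segment is standard ([3], [8], [16]). Adding a multiple of the distance to $w$ recalls Simons' treatment of convex functions [15]. Our contribution is to combine the two in a small ball around the point where the segment last leaves a sublevel set.

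Section 3 deduces the main theorem. The deductions follow the pattern of [12] and [13], except that quasiconvexity no longer has to be established on the way. We also obtain the characterization of quasiconvexity [12, Theorem 10]. These results are stated in [12] for normed spaces, completeness being left implicit. We assume it, and section 4 shows that both halves of the main theorem fail without it. Section 5, which is independent of the rest, treats the other theorem established in [12], the decomposition theorem.

## 2 Reliable subdifferentials and their uses

Let $X$ be a normed vector space, with dual $X^*$ and closed balls $B(x,\rho)$. Functions take their values in $\overline{\mathbb R}$. We write $[f\le r]$ for $\{x: f(x)\le r\}$, and l.s.c. for lower semicontinuous. A function is *radially continuous* if its restriction to every line is continuous.

A subdifferential $\partial$ assigns a set $\partial f(x)\subset X^*$ to each l.s.c. function $f$ and each point $x$. This set is empty unless $f(x)$ is finite. We use three of the four axioms of [12]:

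(S$_1$) $\partial f(x)$ depends only on the values of $f$ near $x$;

(S$_2$) for convex $f$, $\partial f$ is the subdifferential of convex analysis;

(S$_3$) $0\in\partial f(x)$ whenever $x$ is a local minimizer with $f(x)$ finite.

From the assumption that $X$ is *$\partial$-reliable* in the sense of [12] we need only the following.

(R) Let $f$ be l.s.c., let $g$ be convex and Lipschitzian, and let $f+g$ attain a finite minimum at $p$. Then there are $u_n\to p$, $v_n\to p$, $u_n^*\in\partial f(u_n)$ and $v_n^*\in\partial g(v_n)$ with $\|u_n^*+v_n^*\|\to0$.

The only outside result used in sections 2 and 3 is Ekeland's principle [6]. *Let $\varphi$ be l.s.c. and bounded below on a complete metric space, let $\varphi(c)$ be finite and let $\varepsilon>0$. Then there is a point $p$ with $\varphi(p)\le\varphi(c)$ which minimizes $\varphi+\varepsilon d(\cdot,p)$.*

**Proposition 1** *Let $X$ be a $\partial$-reliable Banach space and let $f$ be l.s.c. and finite at $c$. Let $w\neq c$, and suppose $f>f(c)$ on $]c,b]$ for some $b\in\,]c,w]$. Then for every neighborhood $U$ of $c$ there are $u\in U$ and $u^*\in\partial f(u)$ with $\langle u^*,w-u\rangle>0$.*

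**Proof.** Moving $b$ towards $c$, we may assume that the ball $B:=B(c,\|b-c\|)$ lies in $U$ and does not contain $w$, and that $f\ge m$ on $B$ for some real $m$. Choose $\varepsilon>0$ with
$$r:=f(c)+2\varepsilon\|c-w\|<f(b).$$
The compact segment $S:=[c,w]$ meets the boundary of $B$ only at $b$, so it misses the closed set $F:=\operatorname{bd}B\cap[f\le r]$. Hence there is $K\geq0$ with $Kd_S>r-m$ on $F$, where $d_S$ is the distance to $S$.

Apply Ekeland's principle on $B$ to $\varphi:=f+Kd_S+2\varepsilon\|\cdot-w\|$, starting from $c$, where $\varphi(c)=r$. We get a point $p$ with $\varphi(p)\le r$ which minimizes $f+g$ on $B$, where
$$g:=Kd_S+2\varepsilon\|\cdot-w\|+\varepsilon\|\cdot-p\|.$$
From $\varphi(p)\le r$ we get $f(p)\le r$ and $Kd_S(p)\le r-m$. The second inequality gives $p\notin F$, and the first then gives $p\in\operatorname{int}B$. The function $g$ is convex and Lipschitzian, and
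$$g(p)-g(w)\ge\varepsilon\|p-w\|>0.$$

Apply (R) to $g$ and to the function equal to $f$ on $B$ and to $+\infty$ elsewhere. For large $n$ we have $u_n\in\operatorname{int}B\subset U$, so $u_n^*\in\partial f(u_n)$ by (S$_1$). Since $(v_n^*)$ is bounded,
$$\langle u_n^*,w-u_n\rangle=\langle v_n^*,v_n-w\rangle+o(1)\ge g(v_n)-g(w)+o(1).$$
The right-hand side tends to $g(p)-g(w)>0$. □

Suitable points $c$ are easy to find. Let $f$ be l.s.c. and let $r\in\mathbb R$ satisfy $f(a)\le r<f(b)$. The closed set $[a,b]\cap[f\le r]$ has a point $c$ nearest to $b$, which we call the *exit point of $[a,b]$ at level $r$*. Then $c\ne b$ and $f>r\ge f(c)$ on $]c,b]$. If $f$ is radially continuous, then $f(c)=r$.

## 3 Characterizations via subgradients

As in [12], $f$ is *pseudoconvex* if
$$x^*\in\partial f(x),\quad \langle x^*,y-x\rangle\ge0\quad\Longrightarrow\quad f(y)\ge f(x),$$
and $\partial f$ is *pseudomonotone* if
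$$x^*\in\partial f(x),\quad y^*\in\partial f(y),\quad\langle x^*,y-x\rangle>0\quad\Longrightarrow\quad\langle y^*,y-x\rangle>0.$$
The *dag subdifferential* $\partial^\dagger f(x)$ consists of the elements of $X^*$ majorized by
$$f^\dagger(x,v):=\limsup_{t\to0_+,\ a\to x}\ \frac{f(a+t(x+v-a))-f(a)}{t},$$
where $a$ ranges over the points at which $f$ is finite. We use it only through the following immediate consequence of the definition.

(D) If $x^*\in\partial^\dagger f(x)$ and $\langle x^*,y-x\rangle>0$, then there are points $a$ arbitrarily close to $x$, and $b\in\,]a,y[$, with $f(a)<f(b)$.

**Theorem 2** ([12, Theorem 12]) *Let $X$ be a $\partial$-reliable Banach space and let $f:X\to\overline{\mathbb R}$ be l.s.c. and radially continuous.*

*(a) If $\partial f$ is pseudomonotone, then $f$ is pseudoconvex.*

*(b) If $\partial f\subset\partial^\dagger f$ and $f$ is pseudoconvex, then $\partial f$ is pseudomonotone.*

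**Proof.** (a) Let $x^*\in\partial f(x)$ and $H:=\{u:\langle x^*,u-x\rangle\ge0\}$. Suppose that $f(y)<r<f(x)$ for some $y\in H$ and some real $r$. We may assume $y\in\operatorname{int}H$. This is clear if $x^*=0$. Otherwise, radial continuity allows us to move $y$ slightly in a direction on which $x^*$ is positive.

The exit point $c$ of $[y,x]$ at level $r$ then lies in $[y,x[\,\subset\operatorname{int}H$. Proposition 1 with $w=x$ gives $u\in H$ and $u^*\in\partial f(u)$ with $\langle u^*,x-u\rangle>0$. By pseudomonotonicity $\langle x^*,x-u\rangle>0$, which contradicts $u\in H$.

(b) Suppose that $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ satisfy $\langle x^*,y-x\rangle>0$ and $\langle y^*,x-y\rangle\ge0$. Pseudoconvexity gives $f(y)\le f(x)\le f(y')$ for all $y'$ near $y$. Thus $0\in\partial f(y)$ by (S$_3$), and by pseudoconvexity again $y$ is a global minimizer.

By (D) there are $a$, $b\in\,]a,y[$ and a real $r$ with $f(y)\le f(a)<r<f(b)$. The exit point $c$ of $[a,b]$ at level $r$ has $f(c)=r$, so it lies in the open set $[f>f(y)]$. Proposition 1 with $w=y$ gives $u$ and $u^*\in\partial f(u)$ with $f(u)>f(y)$ and $\langle u^*,y-u\rangle>0$. This contradicts pseudoconvexity. □

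The proof of the main theorem is now complete. Let us show that Proposition 1 also settles the quasiconvex case. The multimapping $\partial f$ is *quasimonotone* if there are no $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ for which $\langle x^*,y-x\rangle$ and $\langle y^*,x-y\rangle$ are both positive. We denote by $\partial^\circ f(x)$ the set of elements of $X^*$ majorized by Clarke's derivative
$$f^\circ(x,v):=\limsup_{(t,a,v')\to(0_+,x,v)}\frac{f(a+tv')-f(a)}{t}.$$

**Theorem 3** ([12, Theorem 10]) *For an l.s.c. function $f:X\to\mathbb R\cup\{+\infty\}$ consider the assertions:*

*(a) $f$ is quasiconvex;*

*(b) if $x^*\in\partial f(x)$ and $\langle x^*,z-x\rangle>0$, then $f\le f(z)$ on $[x,z]$;*

*(c) $\partial f$ is quasimonotone.*

*If $\partial f\subset\partial^\dagger f$, then (a)$\Rightarrow$(b)$\Rightarrow$(c). If $f$ is continuous and $\partial f\subset\partial^\circ f$, then (a)$\Rightarrow$(b). If $X$ is a $\partial$-reliable Banach space, then (c)$\Rightarrow$(a).*

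**Proof.** The first two implications are routine, and the third follows the two-step scheme of [2].

(a)$\Rightarrow$(b). Let $x^*\in\partial f(x)$ and $\langle x^*,z-x\rangle>0$. Under either hypothesis there are $a_n\to x$, $z_n\to z$ and $b_n\in\,]a_n,z_n[$ with $f(a_n)<f(b_n)$ and $f(z_n)\to f(z)$. (In the dag case $z_n=z$.) Quasiconvexity forces $f(a_n)<f(z_n)$, hence $f\le f(z_n)$ on $[a_n,z_n]$. Lower semicontinuity gives $f\le f(z)$ on $[x,z]$.

(b)$\Rightarrow$(c). Suppose $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ violate quasimonotonicity. Take $a,b$ as in (D), with $a$ so close to $x$ that $\langle y^*,a-y\rangle>0$. Then (b) gives $f(b)\le f(a)$, a contradiction.

(c)$\Rightarrow$(a). Suppose $z\in\,]x,y[$ and $f(z)>r:=\max(f(x),f(y))$. Let $c$ be the exit point of $[x,z]$ at level $r$, and write $z=c+t(y-c)$ with $0<t<1$. The set $U:=\{u:f(u+t(y-u))>r\}$ is open and contains $c$. Proposition 1 with $w=y$ gives $u\in U$ and $u^*\in\partial f(u)$ with $\langle u^*,y-u\rangle>0$.

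Let $c'$ be the exit point of $[y,u+t(y-u)]$ at level $r$. It belongs to $]u,y]$, hence to the open set $V:=\{v:\langle u^*,v-u\rangle>0\}$. Proposition 1 at $c'$ with $w=u$ gives $v\in V$ and $v^*\in\partial f(v)$ with $\langle v^*,u-v\rangle>0$. This contradicts (c). □

## 4 The role of completeness

The following example shows that the Banach space assumption corrects the printed statement rather than weakening it.

**Example.** Call $f$ *calm* at $x$ if $x$ is a local minimizer of $f+k\|\cdot-x\|$ for some $k\geq 0$. Let $\partial f(x)$ be the Clarke–Rockafellar subdifferential $\partial^\uparrow f(x)$ if $f$ is finite and calm at $x$, and let it be empty otherwise.

In any normed space, $\partial^\uparrow$ satisfies (S$_1$)–(S$_3$) and the remaining axiom of [12], namely $\partial^\uparrow(f+l)=\partial^\uparrow f+l$ for $l\in X^*$. Moreover $0\in\partial^\uparrow f(p)+\partial g(p)$ whenever $g$ is convex and Lipschitzian and $f+g$ has a finite minimum at $p$ (see [14]). These properties pass to $\partial$, because $f$ is calm at such a point $p$, and a convex function is calm wherever it has a subgradient. So every normed space is $\partial$-reliable. Also $\partial\subset\partial^\uparrow\subset\partial^\dagger$, the last inclusion following from the definitions of the two derivatives.

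Let $X$ be the space of finitely supported sequences with the supremum norm and unit vectors $e_n$. Set
$$q(x):=\sum_{n\ge1}2^{-n}|4^nx_n-1|,$$
$$f_1(x):=\|x\|\,\bigl(q(x)-\tfrac12\bigr),\qquad f_2(x):=\min(\|x\|,\|x-e_1\|)\,q(x).$$
All three functions are finite and radially continuous. They are l.s.c., being suprema of the continuous functions obtained by truncating the series. Since $q(0)=1$, we have $q>\frac12$ near $0$.

For fixed $x$ and large $n$, a step $4^{-n}e_n$ lowers $q$ by $2^{-n}$. It leaves $\|x\|$ and $\|x-e_1\|$ unchanged when these are nonzero. Hence $f_1$ can be calm only at $0$, and $f_2$ only at $0$ and $e_1$.

It follows that $\partial f_1$ is empty away from $0$, so it is pseudomonotone and quasimonotone. But $0$ is a strict local minimizer of $f_1$, while $f_1(e_1/4+e_2/16)<0=f_1(0)$. So $f_1$ is neither pseudoconvex nor quasiconvex.

The function $f_2$ is pseudoconvex, since $0$ and $e_1$ are global minimizers. The form $l(x):=x_1/2$ belongs to $\partial f_2(0)$, because $f_2\ge l$ near $0$, with equality at $0$. As $l(e_1)>0$ and $0\in\partial f_2(e_1)$, the multimapping $\partial f_2$ is not pseudomonotone.

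## 5 Decomposition of positively homogeneous functions

Let $h:X\to\overline{\mathbb R}$, let $D:=[h<0]$, and let $\overline D$ be its closure. Following [12], let $h^<$ equal $h$ on $\overline D$ and $+\infty$ elsewhere, and let $h^\ge$ equal $0$ on $\overline D$ and $h$ elsewhere. A function is called convex when its epigraph is convex.

The next statement is Penot's variant of a theorem of Crouzeix [4], [5]. In [12] it is derived from Crouzeix's convexity criterion in terms of support functions of sublevel sets. An elementary argument by rescaling to a common level is classical (see [11] and [17, section 2.2]). We give its geometric form, and we claim only a slight economy over it.

**Theorem 4** ([12, Theorem 3]) *If $h$ is l.s.c. and positively homogeneous, then $h^<$ and $h^\ge$ are l.s.c. and $h=\min(h^<,h^\ge)$. If $h$ is also quasiconvex, then $h^<$ and $h^\ge$ are convex.*

**Proof.** Since $[h\le0]$ is closed, $h\le0$ on $\overline D$. This gives $h=\min(h^<,h^\ge)$ and $h^\ge=\max(h,0)$. Also $\operatorname{epi}h^<=\operatorname{epi}h\cap(\overline D\times\mathbb R)$. So both functions are l.s.c.

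Let $h$ be quasiconvex. The parts $K_+$ and $K_-$ of $\operatorname{epi}h$ lying strictly above and strictly below $X\times\{0\}$ are convex, being the cones
$$K_\pm=\,]0,\infty[\,\cdot\bigl([h\le\pm1]\times\{\pm1\}\bigr).$$
The epigraph of $h^\ge$ is the closure of $K_+$, so it is convex. The convex set $L:=K_-+(\{0\}\times\mathbb R_+)$ equals $\operatorname{epi}h\cap(D\times\mathbb R)$. Since $h=0$ on $\overline D\setminus D$, the rest of $\operatorname{epi}h^<$ lies in $\overline D\times\mathbb R_+$, which is the closure of $D\times\mathbb R_+\subset L$. So $\operatorname{epi}h^<$ is the closure of $L$, and it is convex. □

For the original, differentiable notion of pseudoconvexity we refer to [10].

## References

[1] D. Aussel, Subdifferential properties of quasiconvex and pseudoconvex functions: unified approach, *J. Optim. Theory Appl.* 97 (1998), 29–45.

[2] D. Aussel, J.-N. Corvellec and M. Lassonde, Subdifferential characterization of quasiconvexity and convexity, *J. Convex Anal.* 1 (1994), 195–202.

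[3] D. Aussel, J.-N. Corvellec and M. Lassonde, Mean value property and subdifferential criteria for lower semicontinuous functions, *Trans. Amer. Math. Soc.* 347 (1995), 4147–4161.

[4] J.-P. Crouzeix, Conditions for convexity of quasiconvex functions, *Math. Oper. Res.* 5 (1980), 120–125.

[5] J.-P. Crouzeix, Continuity and differentiability properties of quasiconvex functions on $\mathbb R^n$, in *Generalized Concavity in Optimization and Economics*, S. Schaible and W.T. Ziemba, eds., Academic Press, New York, 1981, 109–130.

[6] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.

[7] M. Ivanov and N. Zlateva, Barrier functions in the subdifferential theory, arXiv:1904.00174.

[8] F. Jules and M. Lassonde, Subdifferential test for optimality, *J. Global Optim.*, doi:10.1007/s10898-013-0078-6; arXiv:1212.0532.

[9] M. Lassonde, Characterization of the monotone polar of subdifferentials, arXiv:1307.1826.

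[10] O.L. Mangasarian, Pseudo-convex functions, *SIAM J. Control* 3 (1965), 281–290.

[11] P. Newman, Some properties of concave functions, *J. Econom. Theory* 1 (1969), 291–314.

[12] J.-P. Penot, Are generalized derivatives useful for generalized convex functions?, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, J.-P. Crouzeix, J.-E. Martínez-Legaz and M. Volle, eds., Kluwer, Dordrecht, 1998, 3–59.

[13] J.-P. Penot and P.H. Quang, Generalized convexity of functions and generalized monotonicity of set-valued maps, *J. Optim. Theory Appl.* 92 (1997), 343–356.

[14] R.T. Rockafellar, Directionally Lipschitzian functions and subdifferential calculus, *Proc. London Math. Soc.* (3) 39 (1979), 331–355.

[15] S. Simons, The least slope of a convex function and the maximal monotonicity of its subdifferential, *J. Optim. Theory Appl.* 71 (1991), 127–136.

[16] D. Zagrodny, Approximate mean value theorem for upper subderivatives, *Nonlinear Anal.* 12 (1988), 1413–1428.

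[17] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
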